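# Slow Annealing Breaks Corruption-tolerant Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVAM, due to Mukhoty, Dey and Kar, learns from corrupted labels by solving reweighted likelihood problems while lowering the variance of the weights by a factor $\xi=1+\delta$ in each step. For least squares with noise level $\sigma$ and corruption rate $\alpha$, it guarantees error $O(\sigma\alpha^{1/3})$ if annealed slowly enough and stopped in time. This paper determines the worst-case large-sample error of its iterates, up to the noise level, for all annealing rates $\xi\le2$ and stopping scales. Fast annealing gives error $\Theta(\sigma\alpha)$ and needs no stopping rule. Slow annealing attains the $\alpha^{1/3}$ bound. If it is not stopped, the error then grows as $\sigma\alpha^{2/5}\delta^{-1/10}$, up to logarithmic factors. The lower bound arranges the corrupted points into a caustic in parameter space, and a Kakeya-type inequality shows that no arrangement does better. Finally, any positive corruption rate can drive sufficiently slow annealing arbitrarily far from the true model, even when it starts there.

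## 1 Introduction

Many robust regression algorithms begin with a nearly quadratic loss and sharpen it gradually, in the hope of tracking a good local optimum. Slow sharpening is usually considered the safe choice, with running time as its only cost. SVAM [1] follows this design, and its convergence theorem asks for a sufficiently small scale increment. We show that slowness has a statistical cost once the clean labels are noisy.

**Problem Description:** Covariates are drawn as $x\sim N(0,I_d)$, and clean labels are $y=\langle w^*,x\rangle+\sigma\epsilon$ with $\epsilon\sim N(0,1)$. At scale $\beta$, SVAM gives a point with residual $r$ the weight $e^{-\beta r^2/2}$, solves the weighted least squares problem, and replaces $\beta$ by $\xi\beta$. Theorem 2 of [1] stops at a scale of order
$$\sigma^{-2}\min\{\alpha^{-2/3},\sqrt{n/(d\log n)}\}.$$
As $n\to\infty$, it bounds the squared error by $O(\sigma^2\alpha^{2/3})$. Can this exponent be improved? And what happens to a user who does not know $\sigma$ or $\alpha$ and runs past that scale?

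**Adversary Model:** We use the partially adaptive adversary of [1]. An $\alpha$ fraction of the points is selected independently of the data, and their labels may then be replaced arbitrarily. The adversaries in our lower bounds need only $w^*$ and the covariates of the point being corrupted.

**Contributions:** Write $\delta=\xi-1$.

**1.** For $\xi=2$, every iterate past the noise scale has error $O(\sigma\alpha)$, however long the algorithm runs. This improves the exponent in [1] from $1/3$ to $1$.

**2.** For $\delta\le\alpha^{2/3}$, the bound of [1] is attained by the time its stopping scale is reached.

**3.** Beyond that scale we give upper and lower bounds that match up to logarithms and are independent of $d\ge2$.

**4.** Without a stopping rule, no positive corruption rate admits an error bound that is uniform in $\xi$.

## 2 Related Works

Graduated non-convexity goes back to Blake and Zisserman [2] and is widely used in robust perception [3]. Convergence guarantees for reweighting with a shrinking scale appear in [1, 4, 5]. These works give sufficient conditions for success. We know of no earlier determination of the worst-case error as a function of the annealing rate.

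At a fixed scale, SVAM optimizes the objective of modal regression [6] and maximum correntropy regression [7]. Its ascent property (Lemma 4) is standard; see [6]. Non-convex losses at a fixed, suitable scale are known to have accurate stationary points [8, 9]. It is also understood that at a small bandwidth, a cluster of exactly fitted outliers can capture the *global* optimum. Such a cluster, placed far away, leaves the local optimum near $w^*$ intact, so it does not defeat annealing. Our constructions remove that local optimum.

Our error measure is a version of maximum asymptotic bias [10]. The closest earlier phenomenon that we know is due to Rousseeuw and Croux [11], who showed that additional M-estimation steps can increase this bias. Error of order $\sigma\alpha$ is classical for M-estimators with a well-chosen scale; the new point in contribution 1 is that it survives when the bandwidth tends to zero. Diakonikolas et al. [12] show that $\sigma\alpha$ can be beaten information-theoretically under response contamination, and give evidence that efficient algorithms cannot do so. The second-moment argument in Lemma 9 follows Córdoba's treatment of the Kakeya maximal function [13].

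## 3 SVAM in the Large-sample Limit

By equivariance we take $w^*=0$ and $\sigma=1$. For general $\sigma$, errors are multiplied by $\sigma$ and scales by $\sigma^{-2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The data law is $P=(1-\alpha)P_{\rm clean}+\alpha Q$. Here $Q$ is any law on $\mathbb R^d\times[-\infty,\infty]$ whose $x$-marginal is $N(0,I_d)$. Infinite labels receive weight zero. Appendix A relates this model to finite samples.

Let $h=\beta^{-1/2}$ be the bandwidth, $r=y-\langle w,x\rangle$ the residual, and $k_h(r)=h^{-1}e^{-r^2/2h^2}$. Put
$$F_h(w)=\mathbb E_P\,k_h(r),\qquad M_h(w)=\mathbb E_P[k_h(r)xx^\top].$$
One SVAM step is $w^+=w+\Delta$, where
$$M_h(w)\Delta=\mathbb E_P[k_h(r)\,r\,x]=h^2\nabla F_h(w).\tag{1}$$
With $s=(1+h^2+\|w\|^2)^{1/2}$, Gaussian integration gives
$$F_h=\frac{1-\alpha}{s}+A_h,\qquad M_h=(1-\alpha)M^\circ+\alpha\mathbb E_Q[k_h(r)xx^\top],\tag{2}$$
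where
$$A_h(w)=\alpha\mathbb E_Q\,k_h(r),\qquad M^\circ=\frac1s\Big(I-\frac{ww^\top}{s^2}\Big)\succeq\frac{1+h^2}{s^3}I.$$

**Initialization:** Step $t$ uses the scale $\beta_t=\beta_1\xi^{t-1}$ to produce $w^{t+1}$ from $w^t$. We assume $\xi\in(1,2]$ and fix any $\beta_1\le\alpha^2$. As in [1], we require $\beta_1\|w^1\|^2\le1$. Every starting point qualifies once $\beta_1$ is small enough.

**Definition (worst-case error).** For a stopping scale $B\in[4,\infty]$, let
$$\mathrm{Err}(\alpha,\xi,B)=\sup_{Q,\,w^1}\ \sup\{\|w^{t+1}\|:1\le\beta_t\le B\}.$$
This is the best guarantee that holds wherever the algorithm is halted between the noise scale and $B$. The *effective scale* is
$$b=\min\{B,1/\delta\}.$$

**Key Idea:** On clean data, a step multiplies the error by $1/(1+h^2)$. The corruptions add $O(\alpha)$. The steps after scale $\beta$ have $\sum_th_t^2\asymp1/(\beta\delta)$, so the iterates freeze around $\beta=1/\delta$. Fast annealing therefore stops itself. Slow annealing is still mobile at small bandwidths, where a few corruptions can reshape the objective.

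## 4 Error Bounds and Breakdown

Theorems 1 and 2 assume $\alpha\le\alpha_0$ for an absolute constant $\alpha_0>0$. All our lower bounds hold with $w^1=w^*$.

**Theorem 1 (Fast Annealing or Early Stopping).** *If $b\le\alpha^{-2/3}$, then for every $d\ge1$,*
$$c\,\alpha b\le\mathrm{Err}(\alpha,\xi,B)\le C\alpha b.$$

Taking $\xi=2$ and $B=\infty$ gives contribution 1. Taking $\delta\le\alpha^{2/3}$ and $B=\alpha^{-2/3}$ gives contribution 2. The proof in [1] works with such slow schedules, because it requires each step to contract the error by $\xi^{-1/2}$.

**Theorem 2 (Slow Annealing).** *If $b\ge\alpha^{-2/3}$, then for every $d\ge2$,*
$$c\min\Big\{1,\frac{\alpha^{2/5}b^{1/10}}{(\log b)^{1/10}}\Big\}\le\min\{1,\mathrm{Err}(\alpha,\xi,B)\}\le C\alpha^{2/5}b^{1/10}(\log b)^{6/5}.$$

For an algorithm that is never stopped, the two theorems give the following picture. The last two rows omit logarithmic factors.

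| Annealing rate | Worst-case error |
|---|---|
| $\delta\asymp1$ | $\alpha$ |
| $\alpha^{2/3}\le\delta\le1$ | $\alpha/\delta$ |
| $\alpha^4\le\delta\le\alpha^{2/3}$ | $\alpha^{2/5}\delta^{-1/10}$ |
| $\delta\le\alpha^4$ | at least a constant |

**Establishing the Exponents:** A labelled point in two dimensions determines a line of models that fit it exactly. The adversary makes these lines tangent to a parabola of size $L$ through $w^*$. About a $\sqrt{h/L}$ fraction of them pass within $h$ of each point of the parabola. This creates a ridge of height $\alpha/\sqrt{hL}$ in $F_h$, which the adversary tilts.

Walking a distance $L$ along the ridge costs about $L^2$ in the clean objective. The walk is therefore uphill for $L$ up to about $(\alpha^2/h)^{1/5}$. Conversely, Lemma 9 shows that no adversary in any dimension can build a higher ridge, apart from a logarithm.

**Theorem 3 (Breakdown).** *Let $d\ge1$, $\alpha\in(0,1/2]$ and $R>0$. There are an adversary, a scale $\beta_0$ and an increment $\xi_0>1$ with the following property. For every $\xi\in(1,\xi_0]$, SVAM started at $w^*$ satisfies $\|w^t-w^*\|\ge R$ whenever $\beta_t\ge\beta_0$, and its iterates converge. If $d=1$, the objective has no stationary point within distance $R$ of $w^*$ at any scale $\beta\ge\beta_0$.*

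**Breakdown Point:** Theorem 3 is compatible with the breakdown point $0.18$ in [1], since that guarantee stops at a prescribed scale. It shows that under slow annealing the stopping rule is indispensable. By Theorem 1, choosing $\xi=2$ removes the need for it when $\alpha\le\alpha_0$.

## A Summary of Assumptions

*Large samples.* Fix $d$ and the number of steps, and let $n\to\infty$. Against any partially adaptive adversary, the empirical $x$-marginal of the corrupted points converges almost surely to $N(0,I_d)$, together with its second moments. Their empirical joint law therefore has subsequential limits $Q$ as in §3.

The integrands in (1) are continuous in $(w,x,y)$ and are $O(1+\|x\|^2)$, and $M_h$ is invertible. Hence the iterates converge along these subsequences to those of (1). Conversely, any $Q$ is realized by drawing each corrupted label from $Q(\cdot\mid x)$, with infinite labels replaced by $\pm n$.

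*Limitations.* We do not prove finite-sample rates. Theorem 2 leaves a logarithmic gap. Its lower bound concerns some iterate in the range, which need not be the last. Theorem 3 does control all late iterates, but only qualitatively.

## B Some Helpful Results

Throughout, $\alpha\le1/2$. By (2), $M_h(w)\succeq cI$ when $h\le1$ and $\|w\|\le1$. Also $M_h\preceq h^{-1}I$ always. A range of bandwidths $[h/2,h]$ below $h_1$ contains at least $c/\delta$ steps.

**Lemma 4.** *For $\lambda\in[0,1]$,*
$$F_h(w+\lambda\Delta)\ge F_h(w)+\frac{\lambda^2}{2h^2}\Delta^\top M_h\Delta.$$
*Moreover, $\Delta^\top M_h\Delta\le h$.*

*Proof.* The inequality $e^{-u'}\ge e^{-u}(1+u-u')$ and (1) give
$$F_h(w+v)-F_h(w)\ge\frac{2v^\top M_h\Delta-v^\top M_hv}{2h^2}.$$
Take $v=\lambda\Delta$ and use $2\lambda-\lambda^2\ge\lambda^2$. Since $\langle\Delta,x\rangle$ is the weighted least squares projection of $r$, we also have $\Delta^\top M_h\Delta\le\mathbb E[k_h(r)r^2]\le h$. ∎

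**Lemma 5.** *Let $h'=h/\sqrt\xi$. For every $p\in(0,1]$ and every $w$,*
$$A_{h'}(w)\ge p^\delta A_h(w)-\delta\alpha p/h.$$

*Proof.* Let $q=\mathbb E_Qe^{-r^2/2h^2}$. Jensen's inequality gives $A_{h'}\ge\alpha q^\xi/h$. The tangent to $q\mapsto q^\xi$ at $p$ gives $q^\xi\ge\xi p^\delta q-\delta p^\xi\ge p^\delta q-\delta p$. ∎

**Lemma 6.** *Let $\chi(u)=ue^{-u^2/2}$ and $\bar h=\max\{1,h\}$. If $h\ge\alpha$ and $\|w\|\le\bar h$, then*
$$\|w^+\|\le\frac{\|w\|}{1+h^2}+C\alpha\bar h.\tag{3}$$
*If also $h\le1$, then*
$$w^+=\frac w{1+h^2}+\frac\alpha{1-\alpha}\mathbb E_Q[\chi(y/h)x]+e,\qquad\|e\|\le C\alpha\Big(h^2+\frac{\|w\|+\alpha}h\Big).\tag{4}$$

*Proof.* We have $M^\circ\succeq(c/\bar h)I$ and $M^\circ w=(1+h^2)w/s^3$. The right side of (1) equals $-(1-\alpha)h^2w/s^3+\alpha\mathbb E_Q[\chi(r/h)x]$, and this last expectation has norm at most $1$. Hence
$$\|\Delta\|\le C\bar h\,(h^2\|w\|/s^3+\alpha)\le Ch.$$
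Equation (1) rearranges to
$$(1-\alpha)M^\circ\Big(w^+-\frac w{1+h^2}\Big)=\alpha\mathbb E_Q[\chi(r/h)x]-\alpha\mathbb E_Q[k_h(r)xx^\top]\Delta.$$
The final term has norm at most $\alpha\|\Delta\|/h$. This proves (3).

For $h\le1$, use $\|\Delta\|\le C(h^2\|w\|+\alpha)$ and $(M^\circ)^{-1}=I+O(h^2+\|w\|^2)$. Since $\chi$ is $1$-Lipschitz,
$$\|\mathbb E_Q[(\chi(r/h)-\chi(y/h))x]\|\le\|w\|/h.$$
These estimates prove (4). ∎

**Lemma 7.** *Suppose corrupted labels are $y=vx_1$, where $v$ is independent of $x$ and has law $\nu$ on $[0,L]$. If $w=ue_1$, then*
$$A_h(w)=\alpha\int\frac{\nu(dv)}{\sqrt{h^2+(u-v)^2}}.$$
*Moreover, $w^+=u^+e_1$, where $u^+$ is the weighted average of $u/(1+h^2)$ and the values $v$, with respective weights*
$$\frac{(1-\alpha)(1+h^2)}{s^3}\qquad\text{and}\qquad\frac{\alpha h^2\,\nu(dv)}{(h^2+(u-v)^2)^{3/2}}.$$
*In particular, iterates started at $0$ stay in $[0,L]e_1$.*

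*Proof.* The other coordinates decouple by symmetry. Given $v$, the corrupted residual is $(v-u)x_1$. Integrating $k_h$ and $k_hx_1^2$ against the Gaussian law of $x_1$ gives the formulas. ∎

## C Upper Bounds

*Proof Outline.* At moderate bandwidths we sum the linearized steps from Lemma 6. At small bandwidths we divide the run into blocks. Lemma 8 bounds the outward movement in each block.

**Initial steps.** We claim that $\|w^{t+1}\|\le C_1\alpha h_t$ while $h_t\ge1$. For $t=1$ this follows from (3), since $\|w^1\|/(1+h_1^2)\le1/h_1\le\alpha^2h_1$.

Inductively, $\|w^t\|\le\sqrt2C_1\alpha h_t\le h_t$ for small $\alpha_0$. Then (3) gives $\|w^{t+1}\|\le(C_1/\sqrt2+C)\alpha h_t$, which closes the induction for large $C_1$. Thus $\|w^{t_0}\|\le C\alpha$, where $t_0$ is the first step with $\beta_{t_0}\ge1$.

**Proof of the upper bound in Theorem 1.** Here $\alpha b\le\alpha^{1/3}$. For small $\alpha_0$, the bounds below therefore maintain $\|w^t\|<1$ inductively.

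Suppose first that $b=B$. By (3),
$$\|w^{t+1}\|\le\frac{\beta_t}{1+\beta_t}\|w^t\|+C\alpha.$$
Induction gives $\|w^{t+1}\|\le C_2\alpha\beta_t$ for a large constant $C_2$.

Now suppose $b=1/\delta$, and let $h_*=\alpha/\delta$. Over the steps with $h_*\le h_t\le1$, geometric summation gives
$$\sum_th_t^2\le\frac C\delta,\qquad\sum_t\frac\alpha{h_t}\le C,\qquad\sup_y\sum_t|\chi(y/h_t)|\le\frac C\delta.$$
The last bound uses $|\chi(u)|\le C\min\{|u|,1/|u|\}$.

Unroll (4). The contraction factors are scalars in $[0,1]$, so the main terms can be summed inside $\mathbb E_Q$. Their sum has norm at most $C\alpha/\delta$. Consequently
$$\|w^{t+1}\|\le\frac{C\alpha}\delta+\sum_{j=t_0}^t\frac{C\alpha}{h_j}\|w^j\|.$$
Grönwall's inequality gives $\|w^{t+1}\|\le C\alpha/\delta$ throughout this range.

Divide the remaining steps into blocks of length $\lfloor1/\delta\rfloor+1$. Each block at least doubles $\beta$. By Lemma 8(i) with $\Lambda=1$, the norm grows by at most $C\sqrt{\alpha h/\delta}$ in a block starting at bandwidth $h$. The total growth is at most $C\sqrt{\alpha h_*/\delta}=C\alpha/\delta$. ∎

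**Proof of the upper bound in Theorem 2.** Follow the polygonal path through the iterates from $t_0$, stopping if its norm reaches $1$. For a block starting at bandwidth $h$, take
$$\Lambda=1+\log(1/h),\qquad N=\lfloor1/(\Lambda\delta)\rfloor+1\le2/\delta.$$
A full block multiplies $\beta$ by $\xi^N\ge2^{N\delta}\ge2^{1/\Lambda}$. Hence $O(j+1)$ blocks start in $(2^{-j-1},2^{-j}]$. Lemma 8(ii) now gives
$$\min\{1,\mathrm{Err}\}\le C\alpha+C\alpha^{2/5}\sum_{j\ge0:\,4^j\le B}(j+1)^{6/5}2^{j/5}\min\{1,4^{-j}/\delta\}^{2/5}.$$
Apart from the polynomial factor in $j$, the terms grow geometrically until $4^j\asymp1/\delta$ and decay geometrically afterwards. The sum is $O(b^{1/10}(\log b)^{6/5})$. ∎

**Lemma 8 (Growth in a Block).** *Consider $N$ consecutive steps starting at bandwidth $h\le1$, from a point of norm $R$. Suppose $\Lambda\ge1$ and $(N-1)\delta\le1/\Lambda$. If their polygonal path reaches norm $R+D\le1$, where $D>0$, then:*

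*(i) $D\le C\sqrt{\alpha Nh}$.*

*(ii) If $\Lambda=1+\log(1/h)$, then $D\le C(\alpha^2\Lambda/h)^{1/5}\min\{1,Nh^2\}^{2/5}$.*

*Proof.* Number the steps from $1$. All their bandwidths lie in $[h/2,h]$. For $\rho\in(R,R+D]$, let $v_\rho$ be the first point of the path with norm $\rho$. Suppose it lies on step $j$, and truncate that step so that $w^{j+1}=v_\rho$.

Define
$$\kappa_t(u)=\tfrac12(1+h_t^2+u)^{-3/2},\qquad I_t(u)=\mathbf 1\{u<\|w^t\|^2\}.$$
For $t\le j$, Lemma 4 and (2) give $A_{h_t}(w^{t+1})\ge A_{h_t}(w^t)+\Gamma_t$, where
$$\Gamma_t=\frac{c\|w^{t+1}-w^t\|^2}{h^2}+(1-\alpha)\int_0^\infty\kappa_t(u)\,(I_{t+1}(u)-I_t(u))\,du.$$
Between steps, apply Lemma 5 with $p=e^{-\Lambda}$. With $\theta=p^\delta$, we obtain
$$A_{h_j}(v_\rho)\ge\sum_{t\le j}\theta^{j-t}\Gamma_t-\frac{2\alpha e^{-\Lambda}}h.$$

The coefficients $\theta^{j-t}$ lie in $[1/e,1]$. By Cauchy–Schwarz, the squared step lengths contribute at least $c(\rho-R)^2/(Nh^2)$.

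For the integral terms, fix $u$. If $u\ge\rho^2$, every $I_t(u)$ is zero. Otherwise $I_{j+1}(u)=1$. The coefficients $c_t=\theta^{j-t}\kappa_t(u)$ are nondecreasing in $t$, so summation by parts gives
$$\sum_{t\le j}c_t(I_{t+1}-I_t)\ge c_1(1-I_1).$$
The integral terms thus contribute at least $c(\rho^2-R^2)\ge c(\rho-R)^2$. Since $k_{h_j}\le2k_h$,
$$2A_h(v_\rho)\ge c(\rho-R)^2\Big(1+\frac1{Nh^2}\Big)-\frac{2\alpha e^{-\Lambda}}h.\tag{5}$$

For (i), take $\rho=R+D$ and use $A_h\le\alpha/h$.

For (ii), the last term in (5) is at most $\alpha$ in magnitude. Average (5) over $\rho\in[R+D/2,R+D]$. Since $\|v_\rho-v_{\rho'}\|\ge|\rho-\rho'|$, Lemma 9 applies and yields
$$D^2\Big(1+\frac1{Nh^2}\Big)\le C\alpha\sqrt{\frac\Lambda{hD}}.$$
Solving for $D$ proves the claim. ∎

**Lemma 9 (Height of a Ridge).** *Let $J$ be an interval of length $\ell$. Let $(v_\rho)_{\rho\in J}$ be a measurable family with $\|v_\rho-v_{\rho'}\|\ge|\rho-\rho'|$. For every adversary,*
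$$\frac1\ell\int_JA_h(v_\rho)\,d\rho\le C\alpha\sqrt{\frac{\log(1+\ell/h)}{h\ell}}.$$

*Proof.* Set $S(x,y)=\int_Jk_h(y-\langle v_\rho,x\rangle)\,d\rho$. The inequality $r^2+r'^2\ge(r-r')^2/2$ gives
$$S(x,y)^2\le\frac1{h^2}\iint_{J^2}\exp\Big(-\frac{\langle v_\rho-v_{\rho'},x\rangle^2}{4h^2}\Big)d\rho\,d\rho'.$$
The right side does not involve the label. Integrating over Gaussian $x$,
$$\mathbb E_QS^2\le\frac Ch\iint_{J^2}\frac{d\rho\,d\rho'}{h+|\rho-\rho'|}\le\frac{C\ell}h\log(1+\ell/h).$$
Finally, $\int_JA_h(v_\rho)\,d\rho=\alpha\mathbb E_QS\le\alpha(\mathbb E_QS^2)^{1/2}$. ∎

## D Lower Bounds

We start at $w^1=0$ throughout.

### D.1 A Single Adversarial Model

**Proof of the lower bound in Theorem 1.** Let $\ell=\max\{b,4\}^{-1/2}$, and apply Lemma 7 with $v=\ell$ almost surely. Note that $\ell\ge c\alpha b$.

There are at least $c/\delta\ge cb$ steps with $h\in[\ell,2\ell]$, and their scales lie in $[1,B]$. In each of them, the normalized weight on $\ell$ is at least $c\alpha/\ell$.

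If $u>\ell/2$ at one of these steps, then $u^+\ge\ell/4$ and we are done. Otherwise each step satisfies
$$u^+\ge e^{-4\ell^2}u+c\alpha.$$
After at least $cb$ such steps, this gives $u\ge c\alpha b$. ∎

### D.2 A Segment of Adversarial Models

**Proof of Theorem 3.** Let $L=2R+2$. In Lemma 7, give $\nu$ the density $2v/L^2$ on $[0,L]$. Write $F_h(u)$ and $A_h(u)$ for the restrictions to the first axis. For $0\le u\le L/2$, integration by parts gives
$$A_h'(u)=\frac{2\alpha}{L^2}\left[\int_0^L\frac{dv}{\sqrt{h^2+(u-v)^2}}-\frac L{\sqrt{h^2+(L-u)^2}}\right]\ge\frac{2\alpha}{L^2}\Big(\log\frac Lh-2\Big).$$
The derivative of the clean term is at least $-1$. Choose $h_0\le1$ with $\log(L/h_0)\ge2+L^2/\alpha$. Then $F_h'\ge1$ on $[0,R+1]$ for all $h\le h_0$. For $u<0$, both terms of $F_h$ have positive derivative. This proves the assertion about stationary points.

On $[0,L]e_1$, the matrix $M_h$ is bounded below by a positive constant depending only on $L$. Lemma 4 therefore gives $|u^+-u|\le C_L\sqrt h$. This is summable along the schedule, so the iterates converge. Decrease $h_0$ so that $C_L\sqrt{h_0}\le1$.

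For $h\le h_0$ and $u\le R+1$, equation (1) and $M_h\preceq h^{-1}I$ give $u^+-u\ge h^3$. From $u>R+1$, a step can decrease $u$ by at most $1$. Thus an iterate with $u\ge R$ is followed only by such iterates.

The range $h\in[h_0/2,h_0]$ contains at least $c/\delta$ steps. For small $\delta$ this exceeds $8R/h_0^3+1$, so $u$ reaches $R$ within that range. Take $\beta_0=8/h_0^2$. ∎

### D.3 A Caustic

Fix $L\in[\alpha^{1/3},1]$. Use the coordinates $(u,\tau)=(x_2,x_1/x_2)$. On $[1,2]\times[-1,1]$, their joint density is bounded below. The adversary can therefore mark points at random so that the marked sub-probability measure is
$$c_0(1+\tau)\,du\,d\tau$$
on this rectangle, for an absolute constant $c_0>0$. Marked points receive the label
$$y=\frac{Lx_1^2}{2x_2}.$$
The other corrupted points receive the label $+\infty$.

By symmetry, the iterates stay in the plane of the first two coordinates. We work in that plane. Marked points satisfy $x_1^2+x_2^2\le8$, so the restriction of $M_h$ has norm at most $1+8A_h$.

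*Proof Outline.* Lemma 10 shows that the gradient is large throughout the ball of radius $L/8$. If the iterates stayed there, the objective would rise faster than the changing bandwidth could lower it. It would then exceed its maximum on the ball.

**Proof of the lower bound in Theorem 2.** Let $\varepsilon$ be the constant from Lemma 10, and put $h_0=\varepsilon\alpha^2L^{-5}$. We first show that, for a small absolute $c_1$,
$$B\ge\frac4{h_0^2}\quad\text{and}\quad\delta\le\frac{c_1h_0^2}{\log(1/h_0)}\qquad\Longrightarrow\qquad\mathrm{Err}\ge L/8.\tag{6}$$

Suppose instead that all iterates in the range $h_t\in[h_0/2,h_0]$ lie in the ball of radius $L/8$. Lemma 10 gives $A_{h_t}\le C$ there, and hence $\|M_{h_t}\|\le C$ in the plane. Define
$$E_h(w)=F_h(w)-\frac{1-\alpha}{\sqrt{1+h^2}},\qquad e_t=E_{h_t}(w^{t+1}),\qquad G_t=A_{h_t}(w^t)+\|w^t\|^2+h_0^2.$$
By (1) and Lemmas 4 and 10, step $t+1$ raises $E_{h_{t+1}}$ by at least $ch_0^2G_{t+1}$.

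Next consider the change of bandwidth that precedes this step. Set $\mu=\delta\log(1/h_0)\le c_1h_0^2$. Lemma 5 with $p=h_0^3$ gives
$$A_{h_{t+1}}(w^{t+1})\ge(1-3\mu)A_{h_t}(w^{t+1})-2\mu h_0^2.$$
The clean part of $E_h(w)$ is $-\frac{1-\alpha}2\int_0^{\|w\|^2}(1+h^2+v)^{-3/2}dv$. It changes by at most $C\delta\|w\|^2$. Thus the change of bandwidth lowers $E$ by at most $C\mu G_{t+1}$. The same estimates give $|e_t|\le CG_{t+1}$. For small $c_1$, it follows that
$$e_{t+1}\ge e_t+ch_0^2(|e_t|+h_0^2).$$

Consequently, $\operatorname{sign}(e_t)\log(1+|e_t|/h_0^2)$ increases by at least $ch_0^2$ per step. Since $|e_t|\le C$, there can be at most $Ch_0^{-2}\log(1/h_0)$ steps in the range. But it contains at least $c/\delta$ steps. For small $c_1$ this is a contradiction, which proves (6).

Now let $b\ge\alpha^{-2/3}$. Both conditions in (6) hold whenever $h_0^2\ge C_3\log b/b$, for a large constant $C_3$. They therefore hold for
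$$L=\min\Big\{1,\Big(\varepsilon\alpha^2\sqrt{b/(C_3\log b)}\Big)^{1/5}\Big\}.$$
If $L\ge\alpha^{1/3}$, then (6) gives the theorem. Otherwise, monotonicity in $B$ and Theorem 1 at $B=\alpha^{-2/3}$ give $\mathrm{Err}\ge c\alpha^{1/3}\ge cL$. ∎

**Lemma 10 (Gradient Near the Caustic).** *There is an absolute constant $\varepsilon\in(0,1/e)$ such that, for $h\le\varepsilon\alpha^2L^{-5}$ and $w$ in the plane with $\|w\|\le L/8$,*
$$\|\nabla F_h(w)\|^2\ge c\,(A_h(w)+\|w\|^2+h^2),\qquad A_h(w)\le C\Big(\frac\alpha{\sqrt{hL}}+h^2\Big).$$

*Proof.* Put $H=c_0\alpha/\sqrt{hL}$. The hypotheses imply $h\le\varepsilon L$ and $H\ge c_0L^2/\sqrt\varepsilon$. Define
$$a=w_1/L,\qquad\zeta=w_2+w_1^2/(2L),\qquad z=\zeta/h.$$
Then $|a|\le1/8$ and $|\zeta|\le L/4$. A marked point has residual
$$r=u\big(\tfrac L2(\tau-a)^2-\zeta\big).$$

*The ridge profile.* Let $\tilde A$ be the integral defining $A_h$, with the range of $\tau$ extended to $\mathbb R$. Substituting $\tau=a+v\sqrt{h/L}$ and discarding the odd term gives
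$$\tilde A=H(1+a)g(z),\qquad g(z)=\int_1^2\!\int_{\mathbb R}e^{-u^2(v^2/2-z)^2/2}\,dv\,du.$$
For $|\tau|\ge1$ we have $r\ge L\tau^2/4$. Using $\alpha\le L^3$, we obtain
$$\frac{|A_h-\tilde A|}{h^2}+\frac{\|\nabla(A_h-\tilde A)\|}h\le C(L/h)^3e^{-cL^2/h^2}.\tag{7}$$
The right side can be made arbitrarily small by choosing $\varepsilon$ small.

The function $g$ is smooth and positive. For $z<0$, differentiating under the integral gives $g'(z)\ge|z|g(z)$. For $z>0$, substitute $v^2/2=z+q$:
$$g(z)=\sqrt2\int_1^2\!\int_{-z}^\infty\frac{e^{-u^2q^2/2}}{\sqrt{z+q}}\,dq\,du,\qquad g'(z)=\sqrt2\int_1^2\!\int_{-z}^\infty\frac{u^2q\,e^{-u^2q^2/2}}{\sqrt{z+q}}\,dq\,du.$$
As $z\to\infty$, the region $|q|>z/2$ contributes an exponentially small amount. Elsewhere,
$$(z+q)^{-1/2}=z^{-1/2}-\tfrac12qz^{-3/2}+O(q^2z^{-5/2}).$$
Hence $g(z)\sim c_2z^{-1/2}$ and $g'(z)\sim-\tfrac12c_2z^{-3/2}$ for some $c_2>0$. In particular, $g$ is bounded, which with (7) proves the upper bound on $A_h$. There is also an absolute $Z\ge1$ such that
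$$-zg'(z)\ge g(z)/4\qquad\text{for }|z|\ge Z.\tag{8}$$

*Two directional derivatives.* Let $\tilde F=(1-\alpha)/s+\tilde A$ and $\gamma=\|\nabla\tilde F\|$. Put $\kappa=(1-\alpha)s^{-3}\in[c,1]$. The direction $V=(1,-a)$ has norm at most $2$ and satisfies $\partial_V\zeta=0$. Therefore
$$\partial_V\tilde F=\frac{\tilde A}{L(1+a)}-\kappa w_1\Big(1-\frac{w_2}L\Big),\qquad\partial_2\tilde F=\frac{\tilde A\,g'(z)}{h\,g(z)}-\kappa\Big(\zeta-\frac{w_1^2}{2L}\Big).\tag{9}$$

*Case 1: $|z|\le Z$.* For small $\varepsilon$ we have $\tilde A\ge cH\ge8L^2$. The first identity in (9) gives $\gamma\ge\tilde A/(8L)$. Thus
$$\gamma^2\ge\tilde A/8\ge c(\tilde A+\|w\|^2+h^2).$$

*Case 2: $|z|>Z$.* The first identity in (9) gives
$$\kappa|w_1|\le4\gamma+4\tilde A/L.\tag{10}$$
Multiply the second identity by $-\operatorname{sign}\zeta$ and apply (8):
$$\gamma\ge\frac{\tilde A}{4|\zeta|}+\kappa|\zeta|-\frac{\kappa w_1^2}{2L}.$$
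By (10), $|w_1|\le L/8$ and $|\zeta|\le L/4$, the subtracted term is at most $\gamma/4+\tilde A/(16|\zeta|)$. Hence
$$\gamma\ge c\big(\tilde A/|\zeta|+|\zeta|\big).$$
This implies $\gamma^2\ge c\tilde A$, $\gamma\ge c|\zeta|\ge ch$ and $\gamma\ge c\tilde A/L$. Equation (10) then gives $|w_1|\le C\gamma$, and so $|w_2|\le|\zeta|+|w_1|\le C\gamma$.

In both cases $\gamma^2\ge c(\tilde A+\|w\|^2+h^2)$, with $c$ independent of $\varepsilon$. For small $\varepsilon$, estimate (7) transfers this bound from $(\tilde F,\tilde A)$ to $(F_h,A_h)$. ∎
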